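# Federated Learning via Consensus Mechanism: A Short Pathwise Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCOME, due to Zheng, Ye, Li and Gao, corrects client updates on the server so that they do not conflict. Its main guarantee bounds the average squared gradient of a smooth non-convex objective. The original proof, like the standard analyses of federated averaging, estimates second moments of the local iterates. In this paper, we show that no such estimate is needed. One triangle inequality and one completed square give a descent inequality that holds on every sample path and contains no drift term. Taking its expectation proves the theorem, under the same assumptions, with smaller constants and a larger range of local learning rates. We also restore a factor missing from the printed statement, without which it is false.

## 1 Introduction

In federated learning (FL), clients take several stochastic gradient steps on private data, and a server combines their updates [2]. When the data are heterogeneous, these updates can point in conflicting directions. FedCOME [1] replaces each update by the nearest vector that has a nonnegative inner product with all of them. The main theorem of [1] (Theorem 2 there) shows that the resulting method approaches stationarity, up to errors caused by gradient noise, heterogeneity and the correction.

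The difficulty is *client drift*: local gradients are evaluated at moving points, which depend on earlier noise. The proof in [1] derives a recursion for the mean squared drift and unrolls it. It then bounds three separate terms of a smoothness expansion, with the help of a second lemma, and cancels a second moment between two of them.

We remove the drift before squaring anything or taking any expectation. On every sample path, the average gradient error caused by drift is at most a small multiple of itself, plus the size of a walk whose gradient is frozen at the server model. The second moment of that walk is given exactly by Pythagoras' theorem. Our contributions are the following.

- We prove a deterministic descent inequality for one round of FedCOME, valid for arbitrary noise and arbitrary server corrections.
- We deduce the main theorem of [1] by taking one expectation. The proof has no recursion, no tuned Young inequality and no moment estimate for local iterates or updates.
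- We enlarge the admissible range of the local learning rate from $\eta KL<1/\sqrt{60}$ to $\eta KL<\sqrt2-1$, and improve the constants on the original range.

## 2 Related Work

### 2.1 Client Drift

The usual treatments of stochastic drift are of two kinds. The first unrolls a one-step recursion in mean square, as in SCAFFOLD [3] and Reddi et al. [4]. Yang et al. [5] obtain in this way the FedAvg bound whose form the theorem of [1] follows.

The second bounds the mean squared drift by a sum of such quantities, and then rearranges or uses induction. See FedNova [6], FedVARP [7], FedShuffle [8] and, recently, Morishita [9]. These are the simplest earlier arguments we know and the closest to ours. The idea of bounding the drift by itself comes from them. The recent analysis of Wang et al. [10] also passes through a mean squared drift lemma.

Unsquared estimates are familiar elsewhere. They are classical for incremental gradient methods [11], and appear for full-gradient local training in [12]. Tovmasyan et al. [13] control SCAFFOLD iterates with the triangle inequality in $L^2$. We apply an unsquared estimate to each sample path of the stochastic algorithm.

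### 2.2 Biased and Corrected Gradients

Completing a square to isolate a gradient error is standard in the analysis of biased SGD [14]. Separating correlated noise by $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ is done in [3]. We use both devices.

The correction in FedCOME was inspired by GEM [15]. Quinton and Rey [16] study the same aggregator under the name UPGrad and analyze its descent properties. We claim no novelty for the cone argument in Theorem 1 below, which is included so that both theorems of [1] are covered.

## 3 Preliminaries

There are $N$ clients with objectives $F_i:\mathbb R^d\to\mathbb R$, and the global objective is $F=\frac1N\sum_{i=1}^NF_i$. Clients take $K$ local steps with learning rate $\eta>0$, and the server uses learning rate $\eta_g>0$. All clients participate in every round, and the initial model $\theta^0$ is fixed.

The only fact we use from optimization is that a function with $L$-Lipschitz gradient satisfies

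$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{1}$$

## 4 Methodology

### 4.1 Consensus Mechanism

In round $t$, client $i$ starts from $\theta^t_{i,0}=\theta^t$. For $0\le k<K$ it computes

$$g^t_{i,k}=\nabla F_i(\theta^t_{i,k})+\xi^t_{i,k},\qquad \theta^t_{i,k+1}=\theta^t_{i,k}-\eta g^t_{i,k},$$

where $\xi^t_{i,k}$ is the minibatch noise. It sends $g_i^t=\eta\sum_{k<K}g^t_{i,k}$ to the server, which sets

$$\tilde g_i^t=\arg\min_z\big\{\|z-g_i^t\|^2:\ \langle z,g_j^t\rangle\ge0\text{ for all }j\big\},\qquad \theta^{t+1}=\theta^t-\frac{\eta_g}N\sum_{i=1}^N\tilde g_i^t. \tag{2}$$

The sign of $g_i^t$ is the descent sign used in the proof of [1]. It is reversed in the pseudocode there.

### 4.2 Theoretical Analysis

We work under the assumptions of [1].

**Assumption 1 (Lipschitz gradient).** Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2 (Lower bound).** The iterates satisfy $F(\theta^t)\ge F^\star$.

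**Assumption 3 (Bounded QP drift).** For all $t$ and $i$, $\ \mathbb E\|(\tilde g_i^t-g_i^t)/(K\eta)\|^2\le\sigma_{QP}^2$.

**Assumption 4 (Bounded noise and heterogeneity).** For all $t$ and $k$,

$$\frac1N\sum_i\mathbb E\|\nabla F_i(\theta^t)-\nabla F(\theta^t)\|^2\le\sigma_G^2,\qquad \frac1N\sum_i\mathbb E\|\xi^t_{i,k}\|^2\le\sigma_L^2.$$

The stochastic gradients are unbiased: each $\xi^t_{i,k}$ has mean zero given the noises that precede it in the lexicographic order of $(t,k,i)$.

In [1], this noise model is invoked inside the proof, at step (a7), in the stronger form of independent centered noises. Throughout, we write

$$a=\eta KL,\qquad \rho=\frac a{1-a},\qquad \gamma=\eta_g\eta K,\qquad \Delta=F(\theta^0)-F^\star .$$

We begin with the monotonicity statement of [1], with an explicit threshold in place of its limit $\eta\to0^+$. It is not used later.

**Theorem 1.** *Under Assumption 1, suppose that gradients are exact, $K=\eta_g=1$ and $\eta\le 2/(NL)$. Then $F(\theta^{t+1})\le F(\theta^t)$.*

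*Proof.* The feasible set in (2) is a cone, so $\lambda=1$ minimizes $\|\lambda\tilde g_i^t-g_i^t\|^2$ over $\lambda>0$. Hence $\langle g_i^t,\tilde g_i^t\rangle=\|\tilde g_i^t\|^2$. With $s=\frac1N\sum_i\tilde g_i^t$, the constraints give

$$\eta\langle\nabla F(\theta^t),s\rangle=\frac1{N^2}\sum_{i,j}\langle g_j^t,\tilde g_i^t\rangle\ge\frac1{N^2}\sum_i\|\tilde g_i^t\|^2\ge\frac{\|s\|^2}N.$$

By (1), $F(\theta^{t+1})-F(\theta^t)\le\big(\frac L2-\frac1{N\eta}\big)\|s\|^2\le0$. ∎

We now state the main theorem.

**Theorem 2.** *Let Assumptions 1–4 hold, and let $\eta\eta_g\le\frac1{2KL}$ and $T\ge1$.*

*(i) If $a<1$, then*

$$\Big(\frac12-\rho^2\Big)\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta^t)\|^2\le\frac\Delta\gamma+T\Psi, \tag{3}$$

*where*

$$\Psi=\frac{L\eta_g\eta}N\sigma_L^2+\rho^2\Big(\sigma_G^2+\frac{\sigma_L^2}K\Big)+\sigma_{QP}^2 .$$

*(ii) In particular, if $\eta<\frac1{\sqrt{60}KL}$ and $0<c<\frac14-15K^2\eta^2L^2$, then*

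$$\frac1T\sum_{t=0}^{T}\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{F(\theta^0)-F^\star}{2c\,\eta_g\eta KT}+\Phi, \tag{4}$$

*where*

$$\Phi=\frac1c\Big[\frac{L\eta_g\eta}N\sigma_L^2+\frac{5K\eta^2L^2}2(\sigma_L^2+6K\sigma_G^2)+\sigma_{QP}^2+\eta_g\eta KL\sigma_{QP}^2\Big].$$

Part (ii) has the hypotheses, the summation range and the constant $\Phi$ of [1, Theorem 2]. Its first term is compared with the printed one in Section 4.3. Part (i) is informative whenever $\rho^2<\frac12$, that is, $a<\sqrt2-1$.

**Corollary 1.** *Under Assumptions 1–4, let $\eta=1/(\sqrt TKL)$, $\eta_g=\sqrt{KN}$ and $T\ge\max\{9,4KN\}$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{4(L\Delta+\sigma_L^2)}{\sqrt{NKT}}+\frac{9(\sigma_G^2+\sigma_L^2/K)}T+4\sigma_{QP}^2 .$$

*This is $\mathcal O(1/\sqrt{NKT}+1/T)$ when $\sigma_{QP}=\mathcal O(1/\sqrt T)$.*

Complete proofs of both statements are in Appendix A.

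### 4.3 Discussion

**The printed statement.** In [1], the first term of the bound is printed as $\Delta/(c\eta KT)$. The penultimate display of the proof there leads to $\Delta/(c\eta_g\eta KT)$, which is also what the corollary there needs. Inequality (4) implies this intended bound for every admissible $\eta_g$. It implies the printed bound whenever $\eta_g\ge\frac12$.

The printed bound is false for small $\eta_g$. Take $N=K=L=1$, $F(\theta)=\theta^2/2$, $F^\star=0$, $\theta^0=1$ and exact gradients, with $\eta=1/10$, $c=1/20$ and $T=200$. No correction occurs, so all three $\sigma$'s can be arbitrarily small. The printed right side, $\frac12+\Phi$, is then close to $\frac12$. But $\theta^t=(1-\eta_g/10)^t$, so the left side tends to $201/200$ as $\eta_g\to0$.

**Comparison with the original proof.** Both lemmas of [1] and its three separate estimates are replaced by displays (6) and (7) below. We also avoid its step (a6), which treats the accumulated noise as orthogonal to the accumulated local gradients. That identity can fail for $K\ge2$, because $\theta^t_{i,1}$ depends on $\xi^t_{i,0}$.

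**Comparison with the shortest earlier route.** The second kind of argument in Section 2.1 works inside a second moment. It splits the noise from the local gradients, applies Cauchy–Schwarz to the gradient sum, and splits each gradient again around the server model. It then sums the resulting $k$-dependent inequalities and solves for the drift. Here one triangle inequality does this work, with no probability involved. The only probabilistic facts that remain are that the noises are orthogonal to each other and to gradients at the server model. As a result, the dependence between local iterates and noise never has to be examined.

## 5 Conclusion

We proved the convergence theorem for FedCOME from a single pathwise inequality, with better constants and a wider range of local learning rates. The main proof uses the consensus mechanism only through the size of its correction. It therefore applies to any deterministic server correction satisfying Assumption 3, including FedAvg with $\sigma_{QP}=0$.

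## References

[1] S. Zheng, T. Ye, X. Li and M. Gao. Federated learning via consensus mechanism on heterogeneous data: A new perspective on convergence. arXiv:2311.12358, 2023.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[4] S. Reddi et al. Adaptive federated optimization. ICLR, 2021.

[5] H. Yang, M. Fang and J. Liu. Achieving linear speedup with partial worker participation in non-IID federated learning. ICLR, 2021.

[6] J. Wang, Q. Liu, H. Liang, G. Joshi and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS, 2020.

[7] D. Jhunjhunwala, P. Sharma, A. Nagarkatti and G. Joshi. FedVARP: Tackling the variance due to partial client participation in federated learning. UAI, 2022.

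[8] S. Horváth, M. Sanjabi, L. Xiao, P. Richtárik and M. Rabbat. FedShuffle: Recipes for better use of local work in federated learning. arXiv:2204.13169, 2022.

[9] G. Morishita. Who trains matters: Federated learning under enrollment and participation selection biases. arXiv:2604.26604, 2026.

[10] Z. Wang, K. Huang, K. H. Johansson and S. Pu. On federated averaging with partial participation under the ABC variance condition. arXiv:2611.14239, 2026.

[11] D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. SIAM Journal on Optimization 10(3), 2000.

[12] F. Lucchetti and M. Völp. CovFedAvg: Local low-loss curves and federated model selection. arXiv:2610.39902, 2026.

[13] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik and S. U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

[14] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

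[15] D. Lopez-Paz and M. Ranzato. Gradient episodic memory for continual learning. NeurIPS, 2017.

[16] P. Quinton and V. Rey. Jacobian descent for multi-objective optimization. arXiv:2406.16232, 2024.

## Appendix A: Convergence Analysis

### A.1 Notation

Fix a round and drop the index $t$. Write $\theta^+$ for the next server model and $u=\nabla F(\theta)$. Define the drift error, the frozen walk and the mean correction by

$$e_{i,k}=\nabla F_i(\theta_{i,k})-\nabla F_i(\theta),\qquad w_{i,k}=\frac1K\sum_{j<k}\big(\nabla F_i(\theta)+\xi_{i,j}\big),\qquad q=\frac1N\sum_i\frac{\tilde g_i-g_i}{K\eta}.$$

Let $\operatorname{avg}$ denote the average over the $NK$ pairs $(i,k)$ with $0\le k<K$. Put $\bar e=\operatorname{avg}e_{i,k}$ and $\bar\xi=\operatorname{avg}\xi_{i,k}$.

### A.2 Lemma

**Lemma 1 (Pathwise descent).** *Let Assumption 1 hold, with $a<1$ and $L\gamma\le\frac12$. For arbitrary values of the noises and corrections,*

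$$\frac{F(\theta^+)-F(\theta)}\gamma\le-\frac12\|u\|^2+\rho^2\operatorname{avg}\|w_{i,k}\|^2+\|q\|^2-\langle u,\bar\xi\rangle+L\gamma\|\bar\xi\|^2. \tag{5}$$

*Proof.* Since $\theta-\theta_{i,k}=\eta Kw_{i,k}+\eta\sum_{j<k}e_{i,j}$, we have

$$\|e_{i,k}\|\le L\|\theta-\theta_{i,k}\|\le a\|w_{i,k}\|+\frac aK\sum_{j<K}\|e_{i,j}\|. \tag{6}$$

Averaging gives $(1-a)\operatorname{avg}\|e_{i,k}\|\le a\operatorname{avg}\|w_{i,k}\|$. By Jensen's inequality, $\|\bar e\|^2\le\rho^2\operatorname{avg}\|w_{i,k}\|^2$.

The server step is $\theta^+=\theta-\gamma(v+\bar\xi)$ with $v=u+\bar e+q$. Apply (1), together with $\frac{L\gamma}2\|v+\bar\xi\|^2\le\frac12\|v\|^2+L\gamma\|\bar\xi\|^2$, and complete the square:

$$\begin{aligned}\frac{F(\theta^+)-F(\theta)}\gamma&\le-\langle u,v\rangle+\frac12\|v\|^2-\langle u,\bar\xi\rangle+L\gamma\|\bar\xi\|^2\\&=-\frac12\|u\|^2+\frac12\|\bar e+q\|^2-\langle u,\bar\xi\rangle+L\gamma\|\bar\xi\|^2.\end{aligned} \tag{7}$$

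Finally, $\frac12\|\bar e+q\|^2\le\|\bar e\|^2+\|q\|^2$. ∎

### A.3 Proof of Theorem 2

All expectations below are finite, because the noises and corrections are square integrable, the gradients grow at most linearly, and $F$ grows at most quadratically.

**(i)** The model $\theta$ is determined by the noises of earlier rounds. By unbiasedness, the $\xi_{i,k}$ are therefore orthogonal in $L^2$ to one another and to every $\nabla F_j(\theta)$. Thus

$$\mathbb E\langle u,\bar\xi\rangle=0,\qquad \mathbb E\|\bar\xi\|^2\le\frac{\sigma_L^2}{NK},\qquad \mathbb E\|w_{i,k}\|^2=\frac{k^2}{K^2}\mathbb E\|\nabla F_i(\theta)\|^2+\frac1{K^2}\sum_{j<k}\mathbb E\|\xi_{i,j}\|^2 .$$

Since $\frac1N\sum_i\|\nabla F_i(\theta)\|^2=\|u\|^2+\frac1N\sum_i\|\nabla F_i(\theta)-u\|^2$, Assumption 4 gives

$$\operatorname{avg}\mathbb E\|w_{i,k}\|^2\le\mathbb E\|u\|^2+\sigma_G^2+\sigma_L^2/K .$$

Also $\mathbb E\|q\|^2\le\sigma_{QP}^2$, by Assumption 3 and Jensen's inequality. Taking the expectation of (5) now yields

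$$\Big(\frac12-\rho^2\Big)\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{\mathbb EF(\theta^t)-\mathbb EF(\theta^{t+1})}\gamma+\Psi .$$

Summing over $t<T$ and using Assumption 2 proves (3).

**(ii)** Here $a<\frac14$, so $\rho^2\le2a^2$. Consequently $\frac12-\rho^2\ge\frac12-30a^2>2c$, and

$$\Psi\le\frac{L\eta_g\eta}N\sigma_L^2+\frac52a^2\Big(\frac{\sigma_L^2}K+6\sigma_G^2\Big)+(1+L\gamma)\sigma_{QP}^2=c\,\Phi .$$

Apply (3) with $T+1$ in place of $T$, divide by $2cT$, and use $T+1\le2T$. This gives (4). ∎

### A.4 Proof of Corollary 1

The stated choices give $L\gamma=\sqrt{KN/T}\le\frac12$ and $a=T^{-1/2}\le\frac13$. Hence $\rho^2\le\frac9{4T}\le\frac14$. Substitute these values into (3) and multiply by $4/T$. ∎
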